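\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\title{Asymptotic Truth Learning from a Single Induced Star}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian agents on a graph take turns guessing a hidden bit. Each has a noisy signal and sees the guesses of her earlier neighbors. Lu, Chong, Lu and Gao gave a sufficient condition for the existence of an ordering in which almost everyone guesses correctly, and used it to settle this question for {\ER} and preferential attachment graphs. We give an elementary proof of the condition and of both consequences. A pigeonhole argument shows that the connectivity-after-deletion hypothesis never has to be checked: a large induced star in a nearly spanning component is enough. Learning in {\ER} graphs then follows from one greedy argument for all admissible densities, and learning in preferential attachment graphs from the divergence of the harmonic series. We use no concentration theorem, second moment computation or limit theorem for random graphs. We also repair a gap in the proof that nearly complete {\ER} graphs cannot learn.
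\end{abstract}

\section{Introduction}

People who face the same uncertain choice can often see what others decided, but not the evidence behind those decisions. This may waste most of the evidence. If every agent sees all earlier choices, a couple of early mistakes can make it rational for everyone else to repeat them~\cite{Ban,BHW}. When agents see only their neighbors in a network, the outcome depends on the graph and on who moves first.

Lu, Chong, Lu and Gao~\cite{LCLG} asked which graphs have an ordering under which the expected fraction of correct agents tends to one. This property is called \emph{network-wide asymptotic truth learning}. Their main theorem says that it holds if some vertex $v$ has a large independent set $S$ of neighbors and still reaches almost every vertex after $S$ is deleted. They verify this hypothesis for {\ER} and preferential attachment graphs. That verification is where the heavy tools enter, since $S$ must be found and the graph left after its deletion must be controlled as well.

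In this paper we prove the sufficient condition and both applications from first principles.

\subsection{Our Contribution}

\noindent\textbf{(i) A direct proof of the sufficient condition.}
Theorem~\ref{thm:main} is Theorem~3 of~\cite{LCLG}, with a slightly better error bound. The proof uses the definition of a Bayesian action and a count of signal patterns. The ordering is the one in~\cite{LCLG} and the imitation step is standard. Compared with the original proof shortened by that standard step, the saving here is modest: we need neither a Chernoff bound nor a description of what $v$ actually does.

\smallskip\noindent\textbf{(ii) No deletion hypothesis.}
The main simplification is Theorem~\ref{thm:star}. Among any $s$ neighbors of $v$, some $\lfloor\sqrt s\rfloor$ can be deleted at the cost of at most $n/\sqrt s$ vertices of its component. It therefore suffices to find a large component and a large induced star in the original graph, and these can be found separately.

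\smallskip\noindent\textbf{(iii) Short proofs for random graphs.}
With this criterion, each positive result on random graphs takes a few lines (Theorems~\ref{thm:er} and~\ref{thm:pa}). Table~\ref{tab:tools} compares our proofs with those of~\cite{LCLG}, which are the only earlier ones we know.

\smallskip\noindent\textbf{(iv) A complete proof of the dense obstruction.}
Proposition~6 of~\cite{LCLG} rules out learning in nearly complete {\ER} graphs. Its proof assumes that an agent who sees at least two predecessors, all taking the same action, takes that action too. For Bayesian agents this is false in general; see Chen~\cite[proof of Lemma~2]{Chen} and Sugano~\cite[Section~3]{Sug}. We prove the proposition without the assumption. This part is longer than the argument it replaces, and no positive result depends on it.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\linewidth}p{0.44\linewidth}p{0.27\linewidth}}
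\toprule
Step & Tools in~\cite{LCLG} & Tools here\\
\midrule
Accuracy of $v$ & Identification of the Bayesian rule; Chernoff bound & A count of patterns\\[3pt]
Propagation & Inductive bit-flipping lemma; pairing of observation vectors & Imitation\\[3pt]
$G(n,p)$ learns & Two proofs, using degree concentration, the giant component theorem, the law of the graph after deletion, and a second moment bound for cliques & One proof, using a greedy choice and a union bound\\[3pt]
Preferential attachment learns & Power law for degrees; Gamma function asymptotics for individual degrees & $\sum_t 1/t=\infty$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the positive results.}\label{tab:tools}
\end{table}

\subsection{Related Work}

The model comes from Bahar et al.~\cite{BAST}. Random orderings are studied there and in~\cite{ASS,GXG}, and finding the best ordering is NP-hard~\cite{UWG}. The use of a few agents as ``guinea pigs'' who act on their signals alone predates this model; see Sgroi~\cite{Sgr}.

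The observation that a Bayesian agent can imitate a neighbor, and so is at least as accurate, is the well-known \emph{improvement principle}~\cite{BF,ADLO}. Guo, Xiong and Gao~\cite[Proposition~2.1]{GXG} state a general form for the present model. Our count of patterns is the classical Bhattacharyya bound~\cite{Kai}. Greedy selection of independent sets in random graphs goes back to Grimmett and McDiarmid~\cite{GM}, and the union bound over cuts is a textbook argument.

The dense obstruction also draws on earlier ideas. That learning needs unboundedly many agents to use their signals is observed in~\cite[Section~4.1]{GXG}. The gain from observing two predecessors is exploited in~\cite{BF}, and the particular two-predecessor rule we use appears in the butterfly analysis of~\cite{LCLG}. All of these references are for credit only; everything we use is proved below.

\section{Model and Definitions}

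Let $G=(V,E)$ be an undirected graph on $n$ agents, and let $N(v)$ be the set of neighbors of $v$. The state $\theta$ is uniform on $\{0,1\}$. Fix $q\in(1/2,1)$. Agent $u$ has a signal $s_u\in\{0,1\}$. The events $\{s_u=\theta\}$ have probability $q$ and are independent of one another and of $\theta$. We write
\[
\rho=2\sqrt{q(1-q)}<1.
\]

The agents act in an order $\sigma$, and all of them know $G$, $q$ and $\sigma$. The \emph{view} $Y_u$ of agent $u$ consists of her signal and the actions of her earlier neighbors. Her action $a_u$ is a most likely value of $\theta$ given $Y_u$. Ties are broken by arbitrary fixed rules known to all, so that, as in~\cite{LCLG}, the signals determine the actions.

Let $e(u)=\PP(a_u\ne\theta)$. A most likely value minimizes the conditional probability of error at each view. Averaging over views gives
\begin{equation}\label{eq:opt}
e(u)\le\PP\bigl(f(Y_u)\ne\theta\bigr)\qquad\text{for every rule } f.
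\end{equation}
Thus we may bound an agent's error by naming any rule that she \emph{could} use.

The learning rate of an ordering and the best learning rate of the graph are
\[
L_\sigma(G)=\frac1n\sum_{u\in V}\bigl(1-e(u)\bigr),\qquad L^*(G)=\max_\sigma L_\sigma(G).
\]
A family of graphs achieves \emph{asymptotic truth learning} if $L^*(G)\to1$ as $n\to\infty$ within the family. For a random graph model the requirement is $\EE L^*(G)\to1$.

\section{Obstacles to Asymptotic Truth Learning}\label{sec:obstacles}

Two features of a graph defeat every ordering. We need them only for the ``only if'' half of Theorem~\ref{thm:er}.

The first is a constant fraction of isolated vertices, since each of these agents errs with probability $1-q$. The second is that the graph is close to complete on every small set of vertices.

\begin{proposition}\label{prop:dense}
Let $d\ge1$ be an integer and $D=\lceil 5d/(2q-1)\rceil$. Suppose that every set of at most $2^D$ vertices of $G$ is a union of at most $d$ cliques. Then, under every ordering, every agent $u$ has $e(u)\ge(1-q)^D/2$.
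\end{proposition}

We prove this in Appendix~\ref{app:dense}.

\section{Truth Learning with Bayesian Agents}

We first prove the sufficient condition, then dispose of its deletion hypothesis, and then turn to random graphs.

\begin{theorem}\label{thm:main}
Let $v\in V$, let $S\subseteq N(v)$ be independent, and let $C$ be the component of $v$ in $G-S$. Then
\[
L^*(G)\ge\frac{|C|}{n}\bigl(1-\rho^{|S|}\bigr).
\]
In particular, a family achieves asymptotic truth learning if its graphs have such $v$ and $S$ with $|S|=\omega(1)$, $|S|=o(n)$, and all but $o(n)$ vertices of $G-S$ in $C$.
\end{theorem}

\begin{proof}
Let $S$ act first, then $C$ in order of distance from $v$ in $G-S$, then everyone else. Put $s=|S|$.

\smallskip\noindent\textbf{The center could take a majority.}
The members of $S$ see nobody, so they announce their signals. The majority of these announcements, with ties sent to $0$, is wrong only if $j\ge s/2$ of them are wrong. There are at most $2^s$ such patterns of right and wrong signals, and each has probability $q^{s-j}(1-q)^j\le(q(1-q))^{s/2}$. By~\eqref{eq:opt}, $e(v)\le\rho^s$.

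\smallskip\noindent\textbf{The others could copy.}
Every other $u\in C$ sees a neighbor in $C$ that is one step closer to $v$. By~\eqref{eq:opt} and induction on the distance, $e(u)\le\rho^s$. Summing over $C$ gives the bound.
\end{proof}

For $s\ge1$ we have $\rho^s\le\exp(-(2q-1)^2s/2)$, which is smaller than the error bound $\exp(-(2q-1)^2(s+1)/(8q))$ in~\cite{LCLG}.

We need not use all the available guinea pigs. Using only those that cut off the fewest vertices gives a criterion with no reference to $G-S$. Define
\[
\delta(s)=s^{-1/2}+\rho^{\lfloor\sqrt s\rfloor},
\]
which tends to $0$ as $s\to\infty$.

\begin{theorem}\label{thm:star}
If $v$ has $s\ge1$ pairwise nonadjacent neighbors and its component in $G$ has $m$ vertices, then
\[
L^*(G)\ge\frac mn-\delta(s).
\]
\end{theorem}

\begin{proof}
Take a breadth-first spanning tree of the component, rooted at $v$. The $s$ neighbors are children of $v$, so their subtrees are disjoint. Let $S$ consist of the $\lfloor\sqrt s\rfloor$ of them with the smallest subtrees. These subtrees contain at most $n/\sqrt s$ vertices in total. The rest of the tree is connected, contains $v$ and avoids $S$. Hence Theorem~\ref{thm:main} applies with $|C|\ge m-n/\sqrt s$.
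\end{proof}

\subsection{{\ER} Graphs}

In $G(n,p)$ each pair of vertices is an edge independently with probability $p=p(n)$. A single condition separates the densities that allow learning from those that do not.

\begin{theorem}\label{thm:er}
$G(n,p)$ achieves asymptotic truth learning if and only if
\begin{equation}\label{eq:er}
np(1-p)^k\to\infty\qquad\text{for every fixed integer }k\ge1.
\end{equation}
\end{theorem}

Considering $p\le1/2$ and $p>1/2$ separately shows that $np(1-p)^k$ is within a factor $2^k$ of $\min\{np,\,n(1-p)^k\}$. So~\eqref{eq:er} says that $np\to\infty$ and that $1-p=\omega(n^{\eps-1})$ for \emph{every} $\eps\in(0,1)$. This is the learning range of Propositions~3 and~5 of~\cite{LCLG}. The condition fails if $p=O(1/n)$, or if $1-p=O(n^{\eps-1})$ for \emph{some} $\eps\in(0,1)$. These are the ranges of their Propositions~2 and~6.

\subsubsection{Condition~\eqref{eq:er} holds: a good ordering exists}

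\begin{proof}
Fix a vertex $v$, an integer $s\ge1$ and $\eps\in(0,1/2)$.

\smallskip\noindent\textbf{Find a star.}
Take $s$ disjoint blocks of $b=\lfloor(n-1)/s\rfloor$ vertices, all avoiding $v$. From each block in turn, choose a vertex adjacent to $v$ and to none of the vertices chosen so far. Each step inspects new pairs, so each of its $b$ candidates qualifies independently with probability at least $p(1-p)^s$. By~\eqref{eq:er}, the procedure fails with probability at most
\[
s\exp\bigl(-bp(1-p)^s\bigr)=o(1).
\]

\noindent\textbf{Find a large component.}
Suppose that no component has more than $(1-2\eps)n$ vertices. Collect components until their total size first reaches $\eps n$. This splits $V$ into two parts of size at least $\eps n$ with no edge between them. Since $np\to\infty$, such a split exists with probability at most
\[
2^n\exp(-p\eps^2n^2)=o(1).
\]
So with probability $1-o(1)$ some component has more than $(1-2\eps)n$ vertices. By symmetry, $v$ lies in such a component with probability at least $1-2\eps-o(1)$.

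\smallskip
Theorem~\ref{thm:star} now gives $\EE L^*(G)\ge(1-2\eps)^2-\delta(s)-o(1)$. Let $n\to\infty$, and then let $s\to\infty$ and $\eps\to0$.
\end{proof}

\subsubsection{Condition~\eqref{eq:er} fails: no good ordering}

\begin{proof}
For some $k\ge1$, the quantity $np(1-p)^k$ is bounded along a subsequence. Pass to a further subsequence on which either $p\le1/2$ throughout or $p>1/2$ throughout.

If $p\le1/2$, then $np$ is bounded. Each vertex is isolated with probability $(1-p)^{n-1}\ge4^{-np}$. Hence $\EE L^*(G)\le1-(1-q)4^{-np}$, which stays away from $1$. (This case applies equally to the majority rule agents of~\cite{LCLG}.)

If $p>1/2$, then $n(1-p)^k$ is bounded, and so $1-p\to0$. For fixed $j$, the probability that some $j$ vertices span more than $kj$ nonedges is at most
\[
n^j\,2^{j^2}(1-p)^{kj+1}=O(1-p)=o(1).
\]
Put $d=2k+1$ and take $D$ from Proposition~\ref{prop:dense}. With probability $1-o(1)$, every nonempty set $W$ of at most $2^D$ vertices spans at most $k|W|$ nonedges, and so has a vertex with at most $2k$ nonneighbors in $W$. Remove that vertex, partition the rest into $d$ possibly empty cliques by induction, and put the vertex into a clique containing none of its nonneighbors. Thus Proposition~\ref{prop:dense} applies, and $\EE L^*(G)\le1-(1-q)^D/2+o(1)$.
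\end{proof}

\subsection{Preferential Attachment Graphs}

Fix $k\ge1$ and let $G_{k+1}$ be a complete graph on $k+1$ vertices. To form $G_{t+1}$, add a vertex with $k$ edges into $G_t$, choosing each endpoint with probability proportional to its degree. The following proof works whether or not repeated endpoints are allowed. It recovers Theorem~5 of~\cite{LCLG}.

\begin{theorem}\label{thm:pa}
For every fixed $k\ge1$, $L^*(G_n)\to1$ almost surely, and hence in expectation.
\end{theorem}

\begin{proof}
Let $v$ be a vertex of the initial clique. It has degree at least $k$, and $G_t$ has at most $kt$ edges. Whatever happened earlier, the first edge of vertex $t+1$ therefore goes to $v$ with probability at least $1/(2t)$. For any $T\ge k+1$, the probability that $v$ gains no neighbor after time $T$ is at most $\prod_{t\ge T}\bigl(1-\frac1{2t}\bigr)=0$. So $|N(v)|\to\infty$ almost surely.

Each vertex has at most $k$ older neighbors, so greedy coloring in order of arrival uses at most $k+1$ colors. Hence $N(v)$ contains an independent set of size at least $|N(v)|/(k+1)$. Since $G_n$ is connected, Theorem~\ref{thm:star} applies with $m=n$ and $s\to\infty$.
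\end{proof}

\section{Conclusions}

A good ordering exists whenever a nearly spanning component contains a large induced star. In particular, every family of connected graphs with bounded chromatic number and maximum degree tending to infinity has one, and nothing more about preferential attachment is needed. The separate results of~\cite{LCLG} on random orderings, grids and butterfly networks are not treated here. The last two show that a large star is not necessary, and it would be interesting to have an equally simple criterion for graphs of bounded degree.

\appendix
\section{Proofs for Section~\ref{sec:obstacles}}\label{app:dense}

Fix a graph and an ordering. Call an agent \emph{responsive} in a run of the process if, given the actions she sees, changing her signal would change her action. This event is determined by the earlier actions. Let $r(u)$ be its probability for agent $u$. We first show that a clique has few responsive agents on average, whatever the surrounding graph.

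\begin{lemma}\label{lem:clique}
Every clique $K$ satisfies $\sum_{u\in K}r(u)<5/(2q-1)$.
\end{lemma}

\begin{proof}
Number the members of $K$ as $1,\dots,m$ in the order in which they act. The claim is trivial if $m\le2$. For $1<j<m$, let $\Delta_j=\PP(a_{j-1}\ne a_j)$, and let $\beta_j$ be the probability that $a_{j-1}$ and $a_j$ are both wrong.

If $j$ is responsive, one value of her signal makes her disagree with $j-1$. Given the earlier actions, that value has probability at least $1-q$. Thus $\Delta_j\ge(1-q)r(j)$.

Agent $j+1$ could follow $j-1$ and $j$ when they agree, and follow her own signal otherwise. By~\eqref{eq:opt},
\[
e(j+1)\le\beta_j+(1-q)\Delta_j.
\]
Also $e(j-1)+e(j)=2\beta_j+\Delta_j$. Combining these three facts,
\[
(2q-1)(1-q)\,r(j)\le(2q-1)\Delta_j\le e(j-1)+e(j)-2e(j+1).
\]
Summed over $1<j<m$, the right side telescopes to $e(1)+2e(2)-e(m-1)-2e(m)$. This is at most $3(1-q)$, because every agent could follow her own signal. Adding $r(1)+r(m)\le2$, we obtain
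\[
\sum_{u\in K}r(u)\le2+\frac3{2q-1}<\frac5{2q-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Compute the actions in order, looking at an agent's signal only when she is responsive. This procedure is a binary decision tree whose internal nodes are labeled by agents. The labels on a path from the root to a leaf are distinct and are exactly the responsive agents of that run. The leaf determines every action.

Suppose that every leaf has depth at least $D$, and let $W$ be the set of labels at depths $0,\dots,D-1$. Every run has at least $D$ responsive agents in $W$, so $\sum_{u\in W}r(u)\ge D$. But $|W|<2^D$, so $W$ is a union of at most $d$ cliques. Lemma~\ref{lem:clique} then gives $\sum_{u\in W}r(u)<5d/(2q-1)\le D$, a contradiction.

Hence some leaf has depth less than $D$. Under either value of $\theta$, it is reached with probability at least $(1-q)^D$. The action of any agent $u$ at this leaf is wrong for one of the two values of $\theta$, so $e(u)\ge(1-q)^D/2$.
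\end{proof}

\end{document}
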